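# A Nearly Quadratic Barrier for Distributed Bandits and Averaging with Small-Alphabet Broadcasts over Time-Varying Directed Graphs

Claude

*Autonomous unpublished manuscript*

***Abstract*— This paper determines the regret that a time-varying directed network adds to the heterogeneous distributed bandit problem when messages are quantized to a few bits. Each of $N$ agents observes biased rewards of $M$ arms and is judged by the network average of the local means. The neighbor graphs are fixed in advance and jointly strongly connected over every $l$ steps. At each step an agent broadcasts one of $Q$ symbols, and it is told neither its out-degree nor the identities of the agents it hears. For fixed $M$ and $Q$ and large $N$, the minimax regret is shown to be**
$$\min\{T,\ \sqrt{NlT},\ N^{3/2}l\}+\sqrt{T/N}$$
**up to logarithmic factors. A fully distributed algorithm attains this rate with one-bit messages. The lower bound holds for all randomized algorithms with unlimited memory, even on graphs of bounded degree. In the same model, averaging $N$ bits to a small accuracy $\epsilon$ is shown to take $Nl\min\{\epsilon^{-2},N\}$ steps up to logarithmic factors, so exact averaging needs nearly quadratic time. The lower bounds lose a factor $Q$ and do not cover messages long enough to carry an identifier.**

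## I. Introduction

In a multi-armed bandit problem, a decision maker repeatedly chooses among arms with unknown reward distributions and tries to keep its regret small [1], [2]. When many agents face the same arms, they can learn faster by exchanging information over a network [3], [4]. In the heterogeneous problem introduced in [5], this exchange is indispensable. Each agent sees only biased rewards, and the true mean of an arm is the average of all the local means.

Zhu and Liu [6] solved this problem over uniformly strongly connected sequences of directed graphs, using real-valued messages and doubly stochastic weights. Their regret bound is a logarithmic term plus a constant that depends on the network. The logarithmic term has a collaborative gain of $1/N$ when $N$ is known. They observed that the constant appears loose, and they asked how to dispense with the doubly stochastic weights.

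Later work sharpened the regret for fixed graphs [7] and random graphs [8]. Lower bounds in terms of the horizon appear in [9], and the minimax regret for adversarial rewards on fixed undirected graphs is found in [10]. These results leave open how large the network's contribution must be when links are directed, change at every step, and carry few bits. That contribution decides whether the collaborative gain is visible at a realistic horizon.

The obstacle is a lack of lower bounds for averaging. Doubly stochastic iterations can average in about $N^2l$ steps [11], whereas a single bit can be flooded in $Nl$ steps. The following lower bounds are the closest to this gap.

- Quadratic time is necessary for smooth update rules with one scalar state per agent [12].
- Superlinear bounds for disseminating many items hold for classes of algorithms that only store and forward them [13]–[15].
- Deterministic computation with one-bit broadcasts in anonymous dynamic networks is studied in [16].
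- For unrestricted randomized algorithms, Kuhn and Oshman [17] showed by a Gap-Hamming reduction that aggregation on directed graphs can be slow even at diameter two. Their bound, like that of [18], is at most linear in $N$.

This paper closes the gap for small alphabets. We show that every algorithm suffers regret of order $Nl/\Delta$, up to a factor $Q\log^3N$, on some instance with gap about $\Delta$. This holds for every small $\Delta\ge N^{-1/2}$ and every sufficiently long horizon. For fixed $M$ and $Q$, a one-bit algorithm that uses no global information matches the bound up to logarithms. The minimax regret and the complexity of averaging follow. We also show that the number of arms multiplies the network term at constant gaps, even when the agents are given doubly stochastic weights.

The lower bounds are the main contribution. They rest on a random graph sequence that is strongly connected at every step, yet passes information little faster than flooding one bit at a time, whatever coding and feedback are used (Lemma 3).

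Several ingredients are borrowed. The use of agents that are heard twice comes from [17], and Lemma 4 is a version of a result in [23]. The effect of a small alphabet on the value of a random sample is familiar from distributed estimation [21]. The accounting in Lemma 3 is in the spirit of correlation rounding [22]. The algorithm combines standard flooding and election routines with arm elimination [20]; see [19] for earlier randomized averaging on time-varying directed graphs.

## II. Problem Formulation

There are $N\ge2$ agents and $M\ge2$ arms. When agent $i$ pulls arm $k$, it observes a reward in $[0,1]$ drawn from a fixed unknown distribution with mean $\mu_{i,k}$. All rewards are independent. Let
$$\mu_k=\frac1N\sum_{i=1}^N\mu_{i,k},\qquad \Delta_k=\max_j\mu_j-\mu_k,$$
and let $\Delta_{\min}$ be the smallest positive gap. If agent $i$ pulls arm $a_i(t)$ at time $t$, its regret is
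$$R_i(T)=\sum_{t=1}^T\mathbf E\,\Delta_{a_i(t)}.$$

Communication follows directed graphs $\mathbb G(1),\mathbb G(2),\dots$ that are fixed in advance and unknown to the agents. As in [6], the sequence is *uniformly strongly connected by sub-sequences of length $l$*: the union of any $l$ consecutive graphs is strongly connected. We call such a sequence *$l$-connected*. Self-arcs are not counted in degrees.

The agents share a clock. At time $t$, each agent pulls an arm and broadcasts one symbol from an alphabet of size $Q\ge2$. Silence, if allowed, counts as a symbol. The agent then receives the list of symbols sent by its in-neighbors in $\mathbb G(t)$. The order of this list is specified with the graph sequence.

An agent can therefore tell its current in-neighbors apart, but it is not told their identities. Except in Theorem 3, it is given neither its out-degree nor any weights. Memory, computation and private randomness are unlimited.

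Our algorithm uses no identifiers and no knowledge of $N$, $l$ or $T$. Our lower bounds hold even if the agents know $N$, $l$ and $T$, share random bits, and are assigned distinct identifiers from $\{1,\dots,2N\}$ as part of the instance.

Throughout, $C$ denotes absolute constants, and logarithms are natural unless a base is shown. Unless stated otherwise, $\tilde O$ and $\tilde\Theta$ hide powers of $\log(MNlT)$.

## III. Algorithm

We first describe the communication routines.

In a *slot* of length $\lambda$, each agent starts with a bit. For $\lambda$ steps it broadcasts its bit and sets it to 1 upon hearing a 1. It then records the bit. The set of agents holding a 1, if it is neither empty nor everything, grows in every $l$ steps. Hence all agents record the OR of the starting bits when $\lambda\ge Nl$.

The largest of the agents' binary strings can be found with one slot per digit. An agent withdraws as soon as its own digit is 0 and the recorded digit is 1.

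Epoch $e\ge1$ consists of the times $\tau,\dots,2\tau-1$, where $\tau=2^e$. Put $B=\lfloor\tau/(2e)\rfloor$. Suppose each agent has a report of at most $M(e+1)$ bits. A *poll* lasts $B$ steps and has three parts.

1) **Trials:** Each agent draws a random label of $8e$ bits. For each $j=0,\dots,e-1$, the agents spend $\lfloor B/(2e)\rfloor$ steps on a fresh roll call with slots of length $2^j$. Each turn of a roll call uses one slot to ask whether any agent is still uncalled. It then finds the largest label among the uncalled agents, and that agent sends its report, one slot per bit.

2) **Check:** The agents now use slots of length $\lfloor B/(48e^2)\rfloor$. They draw fresh $8e$-bit strings and find the largest one, $\zeta$, viewed as an element of the field with $\tau^8$ elements. For each trial, an agent's *fingerprint* is the value at $\zeta$ of the polynomial whose coefficients are its recorded bits. The ORs of the fingerprint bits and of their complements show whether all fingerprints agree. This takes at most $24e^2$ slots.

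3) **Output:** Among the trials with agreeing fingerprints, the one with the shortest slots is accepted, and its fully received reports are returned. The poll is *complete* if that trial found that no agent was left uncalled.

Each agent also keeps an *incumbent* arm, initially arm 1. It pulls the incumbent whenever Algorithm 1 prescribes no other pull. An agent that obtains no report from a poll skips the remaining stages of the epoch.

**Algorithm 1: Elimination by One-Bit Polls**

```
for e = 1, 2, ... do
    A = {1,...,M};  b = incumbent
    for r = 0, 1, ..., as long as M 4^r <= B, do
        For B steps, explore: pull arms of A until each has been
            pulled at least 4^r times since time 1
        For B steps, poll: report the mean of the first 4^r rewards
            of each arm in A, rounded to a multiple of 1/tau
        if r = 0 or the poll is complete then
            z_k = average of the q returned reports, for k in A
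            w = 4 sqrt(e / (q 4^r))
            b = the first arm in A that maximizes z_k
            A = {k in A : z_k >= z_b - 2w}
        end
        if the poll is not complete then leave the inner loop
    end
    At the end of the epoch, set incumbent = b
end
```

**Theorem 1:** Algorithm 1 uses one-bit messages. On every $l$-connected sequence, for every agent $i$ and every $T\ge2$,
$$R_i(T)\le C\sum_{k:\Delta_k>0}\frac{\log T}{N\Delta_k}+\tilde O\Big(MNl\min\Big\{\frac1{\Delta_{\min}},\sqrt N\Big\}+\frac{M}{N\Delta_{\min}}\Big),\tag{1}$$
where the hidden factor is a power of $\log(MNl/\Delta_{\min})$ and does not depend on $T$. Moreover,
$$R_i(T)\le\tilde O\Big(\min\{\sqrt{MNlT},\,MN^{3/2}l\}+\sqrt{MT/N}\Big).\tag{2}$$

Algorithm 1 floods one bit at a time, which looks wasteful. Our main result is that, for fixed $M$ and $Q$, no algorithm does substantially better. Below, $c_0>0$ and $N_0$ are absolute constants.

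**Theorem 2:** Let $N\ge N_0$ and $N^{-1/2}\le\Delta\le c_0$. For every algorithm and every $T$, there are an $l$-connected sequence with in- and out-degrees at most 4, and deterministic rewards with $\Delta\le\Delta_{\min}\le3\Delta$, such that
$$\frac1N\sum_{i=1}^NR_i(T)\ge c_0\min\Big\{T\Delta,\ \frac{Nl}{Q\Delta\log^3N}\Big\}.$$

**Corollary 1:** Fix $M$ and $Q$, and let $N\ge N_0$. Over all $l$-connected sequences and reward distributions, the minimax value of $\max_iR_i(T)$ is
$$\tilde\Theta\Big(\min\{T,\sqrt{NlT},N^{3/2}l\}+\sqrt{T/N}\Big).$$

*Remark 1:* Fix $M$ and $Q$ and ignore logarithmic factors. With a central coordinator, the minimax regret per agent would be $\sqrt{T/N}$. For $Nl\le T\le N^2l$, the distributed regret is $\sqrt{NlT}$, which grows with the number of agents. The centralized rate is reached only when $T$ is of order $N^4l^2$. □

*Remark 2:* The factor $1/Q$ limits the scope of Theorem 2. For messages of $o(\log N)$ bits it costs only $N^{o(1)}$. For $Q\ge N$ the theorem gives nothing beyond the delay $Nl$. Our construction relies on short messages, because its relays must be unable to attach a time stamp to what they forward. □

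The next result shows that the product $MNl$ in (1) is necessary at constant gaps. It also covers agents that have the side information used by push-sum or by the algorithm of [6].

**Theorem 3:** Let $M,N\ge N_0$, and let the agents be labeled $1,\dots,N$. Suppose that the graph sequence comes with compatible doubly stochastic matrices whose positive entries are at least $1/(2N)$. Suppose that each agent is told its row and its out-degree before each broadcast. Then, for every algorithm and every $T$, there are such an $l$-connected sequence and deterministic rewards with $\Delta_{\min}\ge1/7$ for which
$$\frac1N\sum_{i=1}^NR_i(T)\ge c_0\min\Big\{T,\ \frac{MNl}{Q\log^3(MN)}\Big\}.$$

Finally, we return to the model of Theorem 2 and consider averaging itself. Each agent holds one bit. We say that an algorithm *$\epsilon$-averages at time $t$* if, on every input and every $l$-connected sequence, each agent's estimate at time $t$ is within $\epsilon$ of the average with probability at least $9/10$.

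**Theorem 4:** Let $N\ge N_0$ and $0\le\epsilon\le c_0/3$, and put $T_\epsilon=Nl\min\{\epsilon^{-2},N\}$. An algorithm that $\epsilon$-averages at time $t$ has
$$t\ge \frac{c_0T_\epsilon}{Q\log^3N}.$$
A one-bit algorithm that uses no global information $\epsilon$-averages at all times $t\ge CT_\epsilon\log^4(Nl)$.

## IV. Analysis

### A. The Upper Bound

For epoch $e$, define $\kappa=\lfloor\tau/(C_1MNle^3)\rfloor$, where $C_1$ is a sufficiently large absolute constant.

**Lemma 1:** If $\kappa\ge1$, then with probability at least $1-\tau^{-4}$ a poll gives all agents the same output. This output consists of the reports of the $q$ agents with the largest labels, for some $q\ge\min\{N,\kappa\}$. On the same event, a complete poll has $q=N$, and the poll is complete if $\kappa>N$.

*Proof:* Since $\kappa\ge1$, we have $N\le\tau$, and the slots of the check have length at least $Nl$. The labels are distinct except with probability $N^2\tau^{-8}$.

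If two agents have different records in a trial, their polynomials agree at no more than $\tau$ points. The point $\zeta$ is independent of the records and takes any given value with probability at most $N\tau^{-8}$. Thus some disagreement goes undetected with probability at most $eN\tau^{-7}$. The two failure probabilities sum to at most $\tau^{-4}$.

An agent that starts a slot with 1 records 1, and nobody records 1 if all start with 0. So in a trial where all records agree, every recorded bit is the true OR, and the roll call is correct.

The trial whose slot length lies in $[Nl,2Nl)$ always passes the check. The accepted trial therefore has slots shorter than $2Nl$. A turn takes at most $7Me$ slots, so this trial has time for at least $\kappa$ turns. ■

*Proof of Theorem 1:* Call an epoch *good* if $\kappa\ge1$, its polls behave as in Lemma 1, and $|z_k-\mu_k|\le w$ whenever $z_k$ is computed.

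We may regard each agent's successive rewards from each arm as drawn in advance. Hoeffding's inequality [26] applies both to independent variables and to sampling without replacement. It shows that an average of $n$ terms deviates from its mean by more than $1.5\sqrt{e/n}$ with probability at most $2\tau^{-6}$.

For each arm and stage, apply this to the $N4^r$ rewards involved. For $r=0$, apply it also, for every $q$, to the sample of agents with the $q$ largest labels. Rounding adds at most $1/\tau\le w/4$. Hence an epoch with $\kappa\ge1$ is good except with probability $O(\tau^{-3})$. Such failures contribute $O(1)$ to the total expected regret, even if the failed epoch and the next one are both lost.

In a good epoch, an optimal arm is never eliminated. The arm $b$ has gap at most $2w$, and every surviving arm has gap at most $4w$. If arm $k$ is explored at a stage $r\ge1$, the preceding poll was complete, so $4^r\le Ce/(N\Delta_k^2)$. Also $4^r\le T/M$. Since samples are reused, the number of exploratory pulls of arm $k$ over all good epochs is at most
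$$1+\min\Big\{\frac{C\log T}{N\Delta_k^2},\ \frac TM\Big\}.$$
The leading ones cost at most $\min\{M,T\}$ in total, which is absorbed in (1) and (2). The rest gives the first term of (1), and is also at most $C\sqrt{MT\log T/N}$.

It remains to bound the gap of the incumbent produced by a good epoch. If $\kappa\le N$, the first poll has $q\ge\kappa$, and the gap is at most
$$g_1(\tau)=Ce^2\sqrt{MNl/\tau}.$$
For large $C$ we have $g_1\ge1$ when $\kappa=0$, so $g_1$ also covers every pull in those epochs and their successors. All epochs with $\kappa\le N$ have $\tau=\tilde O(MN^2l)$.

If $\kappa>N$, every poll is complete and the last stage has $4^r>B/(4M)$. The gap is then at most
$$g_2(\tau)=Ce\sqrt{M/(N\tau)}.$$

In either case the incumbent costs at most $2\tau g_j(\tau)$ in the next epoch, and nothing if $g_j(\tau)<\Delta_{\min}$. Summing over the powers of two $\tau\le T$ gives (2). Summing over those with $g_j(\tau)\ge\Delta_{\min}$ gives (1). ■

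### B. A Strongly Connected Network That Passes Little Information

Put $d=\lceil\log_2N\rceil$, $s=\lfloor N/(12d)\rfloor$ and $m=\lfloor N/12\rfloor$. Given $x,y\in\{\pm1\}^m$, we use four kinds of agents.

- **Relays.** There are two cascades, $\alpha=1,2$. Each has $d$ layers of $s$ relays.
- **Sources.** For $i\le m$ and $u,v\in\{\pm1\}$, the agent named $(i,u,v)$ is present if $u=x_i$ or $v=y_i$. Exactly three are present for each $i$, and we call them a triple.
- **Collectors.** Each cascade has a directed path of $ds+m$ collectors, whose last agent is its *head*. Each relay of the cascade is heard by its own collector. The other $m$ collectors hear one triple each, as follows. On path 1, collector $i$ hears $(i,x_i,1)$ and $(i,x_i,-1)$. On path 2, it hears $(i,1,y_i)$ and $(i,-1,y_i)$.
- **Observers.** The remaining $N-4ds-5m\ge N/4$ agents form a directed path, whose first agent is the *hub*. Each of the last $2ds+m$ observers is heard by one relay or one triple, so that all relays and triples are served.

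At the *active* times $l,2l,\dots$, all these arcs are present. In addition, one relay is *selected* from each layer, uniformly and independently. In each cascade, a directed path runs from the head through the selected relays of layers $1,\dots,d$ to the hub. At all other times there are no arcs. Incoming symbols are listed in a fixed order determined by these roles.

The hub reaches every agent, every agent reaches a head, and each head reaches the hub. So every active graph is strongly connected, and all degrees are at most 4. There are at most $2N$ possible names, which may serve as identifiers.

The idea is that a relay knows when it heard a symbol but has no room to say so. Each layer therefore blurs the stream coming from the previous one.

For the rest of this subsection, fix all random bits of the algorithm, and let $t=1,\dots,K$ count active times. All rewards are deterministic, and those of the relays and observers are fixed. Let $\xi$ be any finite random variable, independent of the selections, that specifies the rest of the instance. We use the following notation.

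- $S_t$ is the list of selections at step $t$, and $W_t=(\xi,S_1,\dots,S_{t-1})$. Thus $W_t$ determines everything that happens before step $t$.
- $Y^\alpha_j(t)$ is the symbol of the selected relay in layer $j$ of cascade $\alpha$, and $Y^\alpha_0(t)$ is the symbol of the head. The hub hears $Y_t=(Y^1_d(t),Y^2_d(t))$.
- For a given layer and step, $n(\sigma)$ is the number of its relays that broadcast $\sigma$. Given $W_t$, the symbol $Y^\alpha_j(t)$ has law $n(\cdot)/s$.
- $\phi(a,b)=a\log(a/b)-a+b$. The inequality $\log z\le z-1$ gives $\phi(a,b)\ge(\sqrt a-\sqrt b)^2$.

Set
$$\Lambda=\log\big(2dQ(s+1)K\big),\qquad\theta=8d\Lambda,\qquad\theta_j=2^{d-j}\theta\quad(0\le j\le d).$$

We now define a *transcript*, which is used only in the analysis. It contains what the hub hears, together with every count that it would otherwise predict badly. Let $\Pi_0$ be empty. At step $t$, put $\hat n(\sigma)=\mathbf E[n(\sigma)\mid\Pi_{t-1}]$ for every layer. Let $Z_t$ be the set of *records* $(\alpha,j,\sigma,n(\sigma))$ for which
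$$\phi\big(n(\sigma),\hat n(\sigma)\big)>\theta_j,$$
and set $\Pi_t=(\Pi_{t-1},Z_t,Y_t)$. Predictions on histories of probability zero are fixed arbitrarily. Both $\Pi_{t-1}$ and $Z_t$ are functions of $W_t$. Everything an observer has seen through step $t$ is a function of $\Pi_t$.

We need one auxiliary inequality. It follows from the concavity of the Bethe entropy [24], whose short proof we include.

**Lemma 2:** Let $O=(O_1,\dots,O_s)$ be a finite random vector in which exactly one entry differs from a blank symbol. For every finite random variable $U$,
$$\sum_iI(O_i;U)\le2I(O;U).$$

*Proof:* Let $p_i$ be the probability that entry $i$ is the nonblank one. Then
$$2H(O)-\sum_iH(O_i)=H(\text{value}\mid\text{position})+\sum_i\big[(1-p_i)\log(1-p_i)-p_i\log p_i\big].$$
By Jensen's inequality, it suffices to show that this is concave in the law of $O$. Conditional entropy is concave.

In the interior of the simplex, along a direction $v$ with $\sum_iv_i=0$, the second derivative of the sum is $\sum_iv_i^2/(1-p_i)-\sum_iv_i^2/p_i$. Since $v_i=\sum_jp_j(\mathbb 1(j=i)-p_i)\,v_j/p_j$, the Cauchy–Schwarz inequality gives
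$$v_i^2\le p_i(1-p_i)\sum_jv_j^2/p_j.$$
Dividing by $1-p_i$ and summing shows that the second derivative is nonpositive. ■

**Lemma 3:** For every algorithm, every law of $\xi$ and every $K\ge1$,
$$I(\xi;\Pi_K)\le2+\frac{104\,d\Lambda QK}{s}.$$

*Proof:* Write $U=\Pi_K$ and
$$J=\sum_{t=1}^KI(W_t;Z_t,Y_t\mid\Pi_{t-1}).$$
By the chain rule,
$$I(W_{t+1};U\mid\Pi_t)-I(W_t;U\mid\Pi_{t-1})=I(S_t;U\mid W_t,\Pi_t)-I(W_t;Z_t,Y_t\mid\Pi_{t-1}).$$
Summing over $t$ gives
$$I(\xi;U)+\sum_tI(S_t;U\mid W_t,\Pi_t)=J.\tag{3}$$
It therefore suffices to bound $J$. Let $E$ be the expected total number of records. We bound $J$ in terms of $E$, and then $E$ in terms of $J$.

**Part A: Unrecorded counts carry little information.** Let $\tilde n(\sigma)$ equal $n(\sigma)$ if that count is recorded, and $\hat n(\sigma)$ otherwise. It is a function of $(\Pi_{t-1},Z_t)$, and $\phi(n(\sigma),\tilde n(\sigma))\le\theta_j$ in layer $j$. The conditional mean minimizes the expectation of $\phi(n(\sigma),\cdot)$. Hence
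$$I\big(W_t;Y^\alpha_j(t)\mid\Pi_{t-1},Z_t\big)=\frac1s\sum_\sigma\mathbf E\,\phi\big(n(\sigma),\mathbf E[n(\sigma)\mid\Pi_{t-1},Z_t]\big)\le\frac{Q\theta_j}s.\tag{4}$$
The final bound also holds for $j=0$, because the information is at most $\log Q$ and $\theta_0\ge s$.

The set $Z_t$ is a subset of a ground set of size $g=2dQ(s+1)$. Compare its law with the law that gives a subset $Z$ probability proportional to $(gK)^{-|Z|}$. The normalizing constant is $(1+1/(gK))^g\le\exp(1/K)$, so $H(Z_t)\le\Lambda\,\mathbf E|Z_t|+1/K$. The two entries of $Y_t$ are independent given $W_t$. With (4), this yields
$$J\le1+\Lambda E+2KQ\theta/s.\tag{5}$$

**Part B: Each record is informative about individual relays.** Fix layer $j$ of cascade $\alpha$, and let $E_j$ be its expected number of records. For a relay $i$ of this layer, let $O_i(t)$ equal $Y^\alpha_{j-1}(t)$ if $i$ is selected, and blank otherwise. Put $h_i(t)=(O_i(1),\dots,O_i(t-1))$. Apart from these symbols, the relay hears only an observer. Its own symbol $\sigma_i(t)$ is therefore a function of $(h_i(t),\Pi_{t-1})$.

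The selected relay is uniform and independent of $W_t$. Consequently,
$$\begin{aligned}
\sum_iI(h_i(t);Z_t\mid\Pi_{t-1})&\ge\sum_iI(\sigma_i(t);Z_t\mid\Pi_{t-1})\\
&\ge s\,I(Y^\alpha_j(t);Z_t\mid\Pi_{t-1})\\
&=\sum_\sigma\mathbf E\,\phi\big(\mathbf E[n(\sigma)\mid\Pi_{t-1},Z_t],\hat n(\sigma)\big).
\end{aligned}$$
Each value of $\phi$ here is nonnegative, and it exceeds $\theta_j$ when the count of $\sigma$ is recorded. So the sum over $t$ is at least $\theta_jE_j$.

The quantity $I(h_i(t+1);U\mid\Pi_t)$ vanishes at $t=0$ and at $t=K$. Telescoping it as in (3) gives
$$\sum_tI(h_i(t);Z_t,Y_t\mid\Pi_{t-1})=\sum_tI(O_i(t);U\mid h_i(t),\Pi_t).$$
Since $h_i(t)$ is a function of $W_t$,
$$I(O_i(t);U\mid h_i(t),\Pi_t)\le I(O_i(t);U\mid W_t,\Pi_t)+I(O_i(t);W_t\mid h_i(t),\Pi_t).$$
By Lemma 2, applied conditionally on $(W_t,\Pi_t)$, the first terms on the right sum over $i$ to at most $2I(S_t;U\mid W_t,\Pi_t)$. Using (3), we obtain
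$$\theta_jE_j\le2J+\sum_t\Gamma_t,\qquad\Gamma_t=\sum_iI(O_i(t);W_t\mid h_i(t),\Pi_t).\tag{6}$$

**Part C: Relays acquire such information slowly.** We bound each term of $\Gamma_t$ by the expected divergence between the law of $O_i(t)$ given $(W_t,\Pi_t)$ and a comparison law that depends only on $(h_i(t),\Pi_t)$.

Given $(W_t,\Pi_t)$, let $p_i$ be the probability that $i$ is selected. Under this conditioning, $Y^\alpha_{j-1}(t)$ is independent of the selection in layer $j$. It has the same law as it has given $W_t$ alone, because $j-1<d$.

The comparison law is nonblank with a probability $r_i$ chosen below. When nonblank, its value has the law of $Y^\alpha_{j-1}(t)$ given $(\Pi_{t-1},Z_t)$. Since $\sum_ip_i=1$, (4) gives
$$\Gamma_t\le\frac{Q\theta_{j-1}}s+\mathbf E\sum_i\mathrm{kl}(p_i,r_i),$$
where $\mathrm{kl}$ is the Bernoulli divergence.

If $j<d$, then $p_i=1/s$. We take $r_i=1/s$, and the last term vanishes.

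If $j=d$, the transcript contains the symbol $\sigma=Y^\alpha_d(t)$ of the selected relay. Write $n=n(\sigma)$, $\tilde n=\tilde n(\sigma)$ and $b=\tilde n+\theta$. Then $p_i=\mathbb 1(\sigma_i(t)=\sigma)/n$, and we take $r_i=\mathbb 1(\sigma_i(t)=\sigma)/b$.

From $|\sqrt n-\sqrt{\tilde n}|\le\sqrt\theta$ we get $|b-n|\le2\theta+2\sqrt{\theta\tilde n}$, and so $(b-n)^2\le8\theta b$. Bounding $\mathrm{kl}$ by the $\chi^2$ divergence and using $b\ge2$,
$$\sum_i\mathrm{kl}(p_i,r_i)\le\frac{(b-n)^2}{n(b-1)}\le\frac{16\theta}n.$$
Given $W_t$, the symbol $\sigma$ occurs with probability $n(\sigma)/s$. The expectation is therefore at most $16Q\theta/s$.

In both cases, $\Gamma_t\le18Q\theta_j/s$.

**Part D: Closing the loop.** By (6), every layer satisfies $E_j\le2J/\theta+18KQ/s$. There are $2d$ layers, so
$$\Lambda E\le J/2+36\,d\Lambda KQ/s.$$
Substituting into (5) gives $J\le1+J/2+52\,d\Lambda KQ/s$. Since $J$ is finite, the lemma follows from (3). ■

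### C. The Lower Bounds

In the instances below, the rewards of a source are determined by its name. A source hears only an observer, so its symbols are determined by its name and the transcript.

It follows that a party who knows $x$ and the rewards on collector path 1 can produce the contribution of cascade 1 to $(Z_t,Y_t)$. It needs only $\Pi_{t-1}$ and its own private selections. The same holds for $y$ and cascade 2. Thus $\Pi_K$ is the transcript of a two-party protocol. In particular, when $\xi=(x,y)$ and the collectors' rewards are fixed,
$$\mathbf P(\Pi_K=\pi\mid x,y)=f_\pi(x)g_\pi(y)\tag{7}$$
for some nonnegative functions $f_\pi$ and $g_\pi$.

Let $P^\rho$ be the law under which the pairs $(x_i,y_i)$ are independent with probabilities $(1+\rho x_iy_i)/4$. The next lemma is a version, with an unspecified constant, of an inequality of Hadar, Liu, Polyanskiy and Shayevitz [23]. We prove the form that we need.

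**Lemma 4:** If a finite random variable $\Pi$ satisfies (7) and $|\rho|\le1/2$, then
$$D(P^\rho_\Pi\|P^0_\Pi)\le C\rho^2I(x,y;\Pi),$$
where the information is computed under $P^\rho$.

*Proof:* By Bayes' rule,
$$\mathbf E\log\frac{P^\rho(x,y\mid\Pi)}{P^0(x,y\mid\Pi)}=I(x;y)-D(P^\rho_\Pi\|P^0_\Pi).$$
By (7), $P^0(\cdot\mid\Pi)$ is a product law, so the left side is at least $I(x;y\mid\Pi)$. Put $V_i=(\Pi,x_{<i},y_{>i})$. The chain rule gives $I(x;y\mid\Pi)\ge\sum_iI(x_i;y_i\mid V_i)$. Hence
$$D(P^\rho_\Pi\|P^0_\Pi)\le\sum_i\big[I(x_i;y_i)-I(x_i;y_i\mid V_i)\big].\tag{8}$$

Given $(x_{<i},y_{>i})$, the three blocks $x_{>i}$, $y_{<i}$ and $(x_i,y_i)$ are independent. By (7), the law of $(x_i,y_i)$ given $V_i$ is therefore proportional to
$$(1+a_ix_i)(1+b_iy_i)(1+\rho x_iy_i),$$
where $a_i,b_i\in[-1,1]$ depend on $V_i$. Let $G(a,b,\rho)$ be the mutual information of such a law. We claim that
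$$G(0,0,\rho)-G(a,b,\rho)\le C\rho^2(a^2+b^2).\tag{9}$$

On a neighborhood of the cube $|a|,|b|,|\rho|\le1/2$, the function $G$ is smooth and nonnegative, and it vanishes at $\rho=0$. So $G/\rho^2$ is smooth there. It is invariant under $(a,b)\mapsto(-a,-b)$, so its gradient in $(a,b)$ vanishes at the origin. Taylor's theorem gives (9) on the cube. If $|a|$ or $|b|$ exceeds $1/2$, then (9) follows from $G(0,0,\rho)\le\rho^2$.

Given $y_i$, conditioning on $V_i$ changes the mean of $x_i$ by $a_i(1-\rho^2)/(1+a_i\rho y_i)$. This is at least $|a_i|/2$ in absolute value. Pinsker's inequality gives
$$\mathbf E\,a_i^2\le8I(x_i;V_i\mid y_i)\le8I(x_i;\Pi\mid x_{<i},y).$$
Summing, $\sum_i\mathbf E\,a_i^2\le8I(x;\Pi\mid y)\le8I(x,y;\Pi)$. The same bound holds for the $b_i$, by taking the coordinates in reverse order. Combining these bounds with (8) and (9) proves the lemma. ■

The lower bounds now follow.

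*Proof of Theorem 2:* Source $(i,u,v)$ receives $(1-uv)/2$ from arm 1 and $(1+uv)/2$ from arm 2. Every other agent receives $1/2$ from both. All further arms pay 0. The values $-uv$ of the $i$th triple sum to $x_iy_i$, so
$$\mu_1-\mu_2=\frac1N\sum_{i=1}^mx_iy_i.$$

Let $\rho=2\Delta N/m$. For large $N_0$ and small $c_0$, we have $\rho\le25\Delta\le1/2$. Draw a uniform sign $\omega$, and then draw $\xi=(x,y)$ from $P^{\omega\rho}$. By Chebyshev's inequality, the event
$$\mathcal E=\{\Delta\le\omega(\mu_1-\mu_2)\le3\Delta\}$$
fails with probability at most $m/(\Delta N)^2\le1/12$.

Let $K=\lfloor c_1N/(Q\Delta^2\log^3N)\rfloor$, where $c_1$ is a small absolute constant, and fix the algorithm's random bits. If $K\ge1$, then $K,Q\le N^2$ and $\Lambda=O(\log N)$. Lemma 3 gives
$$I(\xi;\Pi_K\mid\omega)\le I(\xi;\Pi_K)\le2+Cc_1/\Delta^2,$$
where the first inequality holds because $\Pi_K$ depends on $\omega$ only through $\xi$.

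Apply Lemma 4 to $\rho$ and to $-\rho$. By Pinsker's inequality and the triangle inequality, the two laws of $\Pi_K$ given $\omega$ are within total variation distance $C\sqrt{\Delta^2+c_1}$. This is at most $1/2$ when $c_0$ and $c_1$ are small. If $K=0$, the distance is zero.

Every function of $\Pi_K$ therefore guesses $\omega$ incorrectly with probability at least $1/4$. It follows that
$$\mathbf P(\mathcal E\text{ holds and the guess is incorrect})\ge1/6.\tag{10}$$

Each pull of an observer up to time $T'=\min\{T,l(K+1)\}$ is a function of $\Pi_K$. By (10), with probability at least $1/6$ the event $\mathcal E$ holds and that pull has gap at least $\Delta$. At least a quarter of the agents are observers.

Averaging over the algorithm's random bits, we find an instance satisfying $\mathcal E$ and a fixed sequence of selections for which the mean regret over agents is at least $\Delta T'/24$. Since $K+1\ge c_1N/(Q\Delta^2\log^3N)$, the theorem follows for $c_0\le c_1/24$. ■

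*Proof of Corollary 1:* The upper bound follows from (2) and $R_i(T)\le T$. For the first term of the lower bound, apply Theorem 2 with $\Delta$ equal to the point of $[N^{-1/2},c_0]$ nearest to $\sqrt{Nl/T}$.

For the second term, let $\delta=1/(8\sqrt{NT})$. Give all agents two Bernoulli arms with means $1/2+\delta$ and $1/2-\delta$, in a common random order, and let the other arms pay 0. The divergence between the two laws of all $2NT$ rewards is at most $36NT\delta^2=9/16$. By Pinsker's inequality, each pull is suboptimal with probability at least $1/5$. The regret is thus at least $2\delta T/5$. ■

*Proof of Theorem 3:* Fix $x=y=(1,\dots,1)$. The set of agents is then fixed and can be labeled $1,\dots,N$.

For each arc from a relay or source into a collector, take the following closed walk. It starts at the hub, follows the observers to the tail of that arc, crosses it, follows the collectors to the head, and returns through the selected relays. There are at most $N/2$ such walks. They cover all arcs, and each visits any agent at most twice.

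Give every arc weight $1/(2N)$ per use, and complete the rows with self-weights. The resulting matrix is doubly stochastic. At inactive times, use the identity matrix.

The row and out-degree of a relay depend only on whether it is selected. Those of the other agents do not depend on the selections. Redefine $\sigma_i(t)$ as the symbol that relay $i$ would send if selected, and let $n(\sigma)$ count these symbols. The proof of Lemma 3 then applies without change.

Let $\xi=(x',y')\in\{0,1\}^M\times\{0,1\}^M$. Arm $k$ pays $x'_k$ on collector path 1, $y'_k$ on collector path 2, and 0 elsewhere. Then $\mu_k=\gamma(x'_k+y'_k)$, where $\gamma=(ds+m)/N\ge1/7$ for large $N_0$. If $x'$ and $y'$ have exactly one common 1, that arm is optimal and $\Delta_{\min}\ge\gamma$.

Let $K=\lfloor c_1MN/(Q\log^3(MN))\rfloor$ and $T'=\min\{T,l(K+1)\}$. Suppose that the mean regret over agents at time $T'$ is at most $\gamma T'/40$ for all such pairs and all sequences of selections. Then a random observer, at a random time up to $T'$, pulls the optimal arm with probability at least $9/10$.

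Two parties holding $x'$ and $y'$ can generate $\Pi_K$, treating the algorithm's random bits as public. They then announce their two bits for the arm so pulled. This protocol distinguishes disjoint pairs from pairs with exactly one common 1, with error at most $1/10$ on each pair. Given any law of $\xi$, we may use it to define the predictions in the transcript. By Lemma 3, the protocol then reveals at most $4+Cc_1M$ nats about $\xi$.

By the information bound for set disjointness [25], there is a law on disjoint pairs under which every such protocol reveals at least $c_2M$ nats, where $c_2>0$ is absolute. This is a contradiction for small $c_1$ and large $N_0$. ■

*Proof of Theorem 4:* Use the distribution in the proof of Theorem 2 with $\Delta=\max\{3\epsilon,N^{-1/2}\}$. Give source $(i,u,v)$ the bit $(1-uv)/2$, and give all other agents 0. The average is
$$\frac{3m}{2N}+\frac1{2N}\sum_ix_iy_i.$$
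On $\mathcal E$, an estimate within $\epsilon$ of the average reveals $\omega$ by comparison with $3m/(2N)$. By (10), the hub's estimate fails with probability at least $1/6$ at every time $t<l(K+1)$. This proves the lower bound, after decreasing $c_0$ if necessary.

For the upper bound, run one poll of the input bits in each epoch, and output the mean of the reports from the last finished poll. By Lemma 1 and Hoeffding's inequality, except with probability $O(\tau^{-4})$, this mean is exact if $\kappa\ge N$ and has error at most $1.5\sqrt{e/\kappa}$ if $1\le\kappa<N$. It suffices that $\kappa\ge\min\{N,3e/\epsilon^2\}$. This holds for the last finished poll once $t\ge CT_\epsilon\log^4(Nl)$. ■

## V. Conclusion

For a fixed number of arms and a fixed alphabet, we have found the minimax regret of heterogeneous distributed bandits on uniformly strongly connected directed graphs, up to logarithmic factors. The result assumes that agents know neither their out-degrees nor the identities of their senders. The network term can be as large as $N^{3/2}l$, and exact averaging in the same model takes nearly $N^2l$ steps. Both costs are unavoidable for any use of coding, memory or randomization.

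Three questions remain open here. The first is the optimal regret when messages have $\log N$ bits or more. The second is the joint dependence on $M$ and small gaps, which Theorems 2 and 3 settle only separately. The third is how much out-degree information can lower the regret at small gaps. Lemma 3 still holds when out-degrees are known, but the reduction in Theorem 2 does not.
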